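# A Sharp Identification Threshold for Nonlinear Latent Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) study latent hierarchical models in which the observed variables determine the latent variables jointly, although no single observation need do so. Their guarantee uses two pure children per latent variable and a span condition that involves the fitted model. We ask how many pure children are needed without that condition. For smooth layered models in which the conditional law of each child distinguishes the values of its parents, **the answer for a $d$-dimensional latent variable is exactly $d+2$**. For the lower bound, we construct a random simplex whose $d+1$ facets are conditionally independent given any one of its vertices. This yields $d+1$ real-analytic invertible models of one distribution whose latent variables share no component. For the upper bound, we show that $d+2$ pure children identify the graph, the latent dimensions, and every latent variable up to a diffeomorphism. This holds for every model in the class, with no faithfulness or completeness assumption.

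## 1 Introduction

A latent variable is usually located through its pure children, the variables that have no other parent. In linear models, the number required grows with the latent dimension (Silva et al., 2006; Huang et al., 2022). If a child is a vector that responds to the whole latent variable, one expects a constant number to suffice. Indeed, two children are enough when each is invertible (von Kügelgen et al., 2021; Lyu et al., 2022). Three are enough for a finite latent variable when each has linearly independent conditional laws (Allman et al., 2009).

Kong et al. (2023) replace invertibility of each child by *information conservation*: the latent variables and noises are functions of all observations together. They identify the latent variables and the graph from two pure children. However, their subspace span condition constrains the Jacobian of the fitted model as well as that of the true one. This leaves open what information conservation itself can deliver. Later nonlinear results use different assumptions, which we review in Appendix A.

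In this work, we determine how many pure children an information-conserving model needs. Our contributions are the following.

- For every $d$, we show that $d+1$ pure children do not identify a $d$-dimensional latent variable. This holds even if the graph and dimension are known and every child has linearly independent conditional laws (Theorem 3.1).
- We show that no fixed number of pure children identifies the graph, or even the existence of a latent variable (Theorem 3.2).
- We prove that $d+2$ pure children suffice, first for one latent variable (Theorem 3.3) and then for unknown layered graphs with multiple parents (Theorem 3.4).

## 2 Information-Conserving Hierarchical Models

Consider a finite directed acyclic graph whose leaves $\mathbf X=(x_i)$ are observed and whose other nodes are latent. Each node $v$ takes values in $\mathbb R^{d_v}$, with $d_v\ge1$, and
$$v=g_v(\mathrm{Pa}(v),\varepsilon_v),$$
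where the noises $\varepsilon_v\in\mathbb R^{m_v}$ are independent. Write $\varepsilon$ for the vector of all noises. For an attainable value $p$ of the parents, let $P_v(p)$ be the law of $g_v(p,\varepsilon_v)$. The goal is to recover, from the law of $\mathbf X$, the graph and each latent variable up to a diffeomorphism.

**Definition 2.1 (Graphs).** A *pure child* of $z$ is a node whose only parent is $z$. A *star* has one latent variable, which is a parent of every observed variable. A graph is *layered* if its nodes split into sets $L_0=\mathbf X,L_1,L_2,\dots$ such that every edge goes from some $L_{t+1}$ to $L_t$.

Layered graphs are the class studied by Prashant et al. (2025). They allow several parents per node and several paths between two nodes.

**Assumption 2.2 (Model conditions).**

1. [Smoothness] Every $g_v$ is smooth, and every noise has a smooth positive density.
2. [Information conservation] There is a smooth map $f$ on the ambient space of $\mathbf X$ with $f(\mathbf X(\varepsilon))=\varepsilon$ for all $\varepsilon$.
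3. [Nondegeneracy] For each latent $z$, we have $m_z\ge1$, and $\varepsilon\mapsto z$ is a submersion onto $\mathbb R^{d_z}$.
4. [Informative edges] If the restrictions of $P_v(p)$ and $P_v(q)$ to some open set are nonzero and proportional, then $p=q$.

We call a model *regular* if it satisfies 1–3, and *informative* if it satisfies 1–4. Observed variables may have $m_v=0$.

Condition 3 excludes noiseless latent copies and makes $d_z$ the true dimension of $z$. Condition 4 is a coordinate-free strengthening of the edge connectivity of Kong et al. It makes counting children meaningful, because each child must respond to all of its parent.

For real-analytic mechanisms and noise densities, Condition 4 says only that $p\mapsto P_v(p)$ is injective. In that case $P_v(p)$ has an analytic density on a closed connected analytic submanifold, so any germ determines it. Condition 4 does not require that a parent be recoverable from its child.

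## 3 The Identification Threshold

Section 3.1 gives the lower bounds. Section 3.2 matches the first of them for stars, and Section 3.3 does so for layered hierarchies.

### 3.1 Non-identifiability with $d+1$ Children

Fix $d\ge1$ and $\rho=1/(2\sqrt{d+1})$. Let $X$ be a $(d+1)\times(d+1)$ matrix with zero diagonal. For $i=0,\dots,d$, let $x_i\in\mathbb R^d$ list the off-diagonal entries of row $i$. We give $X$ the density
$$p(X)\ \propto\ \frac{1}{\det(I-X)}\prod_{i=0}^d \mathbf 1\{|x_i|<\rho\}. \tag{1}$$
Scale column $j$ of $(I-X)^{-1}$ so that its $j$-th entry is $1$, and let $z^j$ list its other $d$ entries.

**Theorem 3.1.** *The ranges of the $x_i$ and $z^j$ can each be identified analytically with $\mathbb R^d$ so that the following holds. For every $j=0,\dots,d$, distribution (1) is generated by an informative star with latent variable $z^j$ and children $x_0,\dots,x_d$. Moreover:*

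*(a) In each model, the map from noises to observations is a real-analytic diffeomorphism of $\mathbb R^{d(d+1)}$.*

*(b) In each model, the conditional laws of each child at distinct latent values are linearly independent.*

*(c) The map $X\mapsto(z^0,\dots,z^d)$ is a diffeomorphism onto an open set. Hence a smooth function of one $z^j$ that equals a smooth function of the others is constant.*

The proof is in Appendix B.1. Merging children gives the same ambiguity for any number of children from $2$ to $d+1$.

**Interpretation.** The rows of $I-X$ define the facets of a simplex in projective $d$-space, and $z^j$ is the vertex opposite facet $j$. Given that vertex, the $d$ facets through it reveal it by their supports, and the opposite facet reveals it by its density. Every vertex can play this role. By (c), an estimator that returns the wrong vertex fits the data exactly and recovers no component of the true latent variable.

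**Comparison with prior work.** For two Gaussian blocks, it is classical that different functions of the data can make the blocks conditionally independent (Lindquist and Picci, 1979; van Putten and van Schuppen, 1983). For finite latent variables, a third child with property (b) removes all ambiguity (Allman et al., 2009). Theorem 3.1 shows that no fixed number of such children does so in the present setting. After a reparametrization, the example also meets every basis-model hypothesis of Kong et al. that concerns the true model alone (Appendix C.1).

The graph can be ambiguous as well.

**Theorem 3.2.** *For every $k\ge2$, there is an informative star with $k$ children and a latent variable of dimension $k2^k$ whose children are mutually independent standard Gaussian vectors.*

The graph with no latent variable generates the same distribution. The proof is in Appendix B.2.

### 3.2 Local Identifiability with $d+2$ Children

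One more child than in Theorem 3.1 restores identifiability.

**Theorem 3.3.** *Consider an informative star with a $d$-dimensional latent variable $z$ and $k\ge d+2$ children. Suppose a regular star with latent variable $\hat z$ of dimension $\hat d\le k-2$ generates the same distribution. Then $z=h(\hat z)$ for a surjective submersion $h$. In particular $\hat d\ge d$, and if $\hat d=d$, then $h$ is a diffeomorphism.*

Here $z$ and $\hat z$ are compared as functions of $\mathbf X$. The proof is in Appendix B.3.

**Discussion on assumptions.** The fitted model need not be informative, and no condition relates the two Jacobians. The data may have a density or lie on a lower-dimensional manifold.

**Proof sketch.** At most $\hat d$ children are needed to determine $\hat z$ locally. Two others, $x_a$ and $x_b$, are therefore locally independent given the rest. This is a property of the distribution, so it also holds in the true model.

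Suppose $z$ changes when only these two children change. A dimension count gives a third child that responds through its density alone. Its likelihood must factor in $x_a$ and $x_b$. This forces the law of $x_a$ given $z$ to stay fixed as $x_b$ moves, so $z$ stays fixed too. The two models therefore agree on which variations of $x_b$ are noise, and the conditional law of $x_b$ then identifies $z$.

### 3.3 Global Identifiability of Layered Models

**Theorem 3.4.** *Consider two informative layered models, in each of which every latent variable $z$ has at least $d_z+2$ pure children. If they generate the same distribution, then there is an isomorphism $\sigma$ of their directed graphs that fixes the observed variables. For every latent $z$, we have $\sigma(z)=h_z(z)$ for a diffeomorphism $h_z$.*

The proof is in Appendix B.4. The depth, the number of latent variables, and their dimensions are not assumed known. Stars are layered, so Theorem 3.1 shows that **$d_z+2$ cannot be lowered to $d_z+1$ for any value of $d_z$**.

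**Comparison with prior work.** Relative to Kong et al., Theorem 3.4 removes the span condition. In exchange, it assumes informative edges, layering, and the larger number of children that Theorem 3.1 shows to be necessary. Prashant et al. (2025) recover layered graphs of scalar variables from two pure children without information conservation. They assume rank faithfulness and a sufficient-statistic condition, and their theorem concerns the graph rather than the latent values.

**Proof sketch.** The argument for stars shows that each bottom-layer latent variable of one model is locally equivalent to a set of latent variables of the other. Because every latent variable has its own noise, these sets are singletons. This matches the bottom layers and their edges. We then treat that layer as observed and repeat.

## 4 Conclusion

Under information conservation and informative edges, a $d$-dimensional latent variable in a layered model needs exactly $d+2$ pure children in the worst case. Two questions remain open. First, our upper bound does not cover the non-layered graphs allowed by Kong et al. Edge directions can be ambiguous there (Appendix C.2), but the latent variables may still be identifiable. Second, if only the graph is sought, our lower bound is logarithmic in $d$ and our upper bound is $d+2$.

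# Appendix

## A Detailed Literature Review

Multi-view results typically require each view to determine the shared variable (von Kügelgen et al., 2021; Lyu et al., 2022; Yao et al., 2024; Karakasis and Saad, 2026). The three-measurement approach of Hu and Schennach (2008) and Zheng et al. (2025) assumes injective integral operators and a bounded joint density of the latent and observed variables. Information conservation makes that joint law singular, so it falls outside their setting. Other recent results restrict the conditional laws, through affine scores (Li et al., 2026) or exponential-family recognition models (Sahani, 2026).

The closest analogue of our threshold is due to Vandermeulen and Scott (2019). They show that a mixture of $m$ distinct measures needs exactly $2m-1$ conditionally i.i.d. samples. Their count grows with the number of latent values, so it gives no finite bound for a continuous variable.

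Several of our tools have earlier sources. Setting aside redundant children is in the spirit of the row-deletion argument of Anderson and Rubin (1956). The change of variables in Appendix B.1 is of Blaschke–Petkantschin type (Schneider and Weil, 2008). A Jacobian of the same kind destroys conditional independence in the feedback example of Spirtes (1995), and density (1) is chosen to cancel it at every vertex at once. We obtain independent noises by the transformation of Rosenblatt (1952).

## B Proofs

### B.1 Proof of Theorem 3.1

The Frobenius norm of $X$ is below $1/2$. Hence $I-X$ and its principal submatrices have positive determinants bounded away from zero, and (1) is a probability density. It is invariant under simultaneous permutations of rows and columns, so it suffices to construct the model for $j=0$.

**Conditional independence.** Write
$$X=\begin{pmatrix}0&y^\top\\ b&U\end{pmatrix},\qquad z=(I-U)^{-1}b.$$
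Then
$$(I-X)\binom1z=\binom{1-y^\top z}{0},\qquad \det(I-X)=\det(I-U)\,(1-y^\top z). \tag{2}$$
Thus $z=z^0$. We have $x_0=y$. For $i\ge1$, we have $x_i=(b_i,u_i)$, where $u_i\in\mathbb R^{d-1}$ lists the off-diagonal entries of row $i$ of $U$, and
$$b_i=z_i-u_i^\top z_{-i}. \tag{3}$$
The substitution $b=(I-U)z$ has Jacobian $\det(I-U)$, which cancels the same factor in (2). The density of $(z,y,u_1,\dots,u_d)$ is therefore proportional to
$$\frac{\mathbf 1\{|y|<\rho\}}{1-y^\top z}\ \prod_{i=1}^d\mathbf 1\{(z_i-u_i^\top z_{-i})^2+|u_i|^2<\rho^2\}. \tag{4}$$
So the children are independent given $z$.

**Range of $z$.** The $i$-th quadratic in (4) has minimum $z_i^2/(1+|z_{-i}|^2)$ over $u_i$. Hence $z$ ranges over
$$\mathcal Z=\{z: z_i^2<\rho^2(1+|z_{-i}|^2)\text{ for all }i\}.$$
The analytic diffeomorphism $z\mapsto z/\sqrt{1+|z|^2}$ maps $\mathcal Z$ onto the open cube of half-width $\rho/\sqrt{1+\rho^2}$, which lies in the ball of radius $1/2$. Thus $\mathcal Z$ is analytically diffeomorphic to $\mathbb R^d$, and $|z|<1$ on $\mathcal Z$.

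**Noises.** Given $z$, the vector $u_i$ is uniform on an ellipsoid. Completing the square gives
$$u_i=\frac{z_i\,z_{-i}}{1+|z_{-i}|^2}+\Big(\rho^2-\frac{z_i^2}{1+|z_{-i}|^2}\Big)^{1/2}(I+z_{-i}z_{-i}^\top)^{-1/2}\varepsilon_i,$$
with $\varepsilon_i$ uniform on the open unit ball of $\mathbb R^{d-1}$.

For $y$, use the coordinates $y_l=\rho\sin\alpha_l\prod_{n<l}\cos\alpha_n$ with $\alpha\in(-\pi/2,\pi/2)^d$. The unnormalized conditional density of $\alpha$ is positive on this cube. It is analytic in $(\alpha,z)$ on a neighborhood of the closed cube times $\mathcal Z$. The successive conditional distribution functions
$$\varepsilon_{0,l}=F_l(\alpha_l\mid\alpha_1,\dots,\alpha_{l-1},z)$$
are therefore analytic, with positive derivative in $\alpha_l$. They define a vector $\varepsilon_0$ that is uniform on $(0,1)^d$ given $z$.

It follows that $z,\varepsilon_0,\dots,\varepsilon_d$ are independent, and that they map to $X$ by an analytic diffeomorphism. Integrating (4) shows that $z$ has a positive analytic density, and we let $z$ be its own noise. Identifying $\mathcal Z$ and each ball and cube analytically with a Euclidean space gives a regular model satisfying (a).

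**Informative edges and (b).** Both properties are unaffected by these identifications. For $i\ge1$, the law $P_i(z)$ is uniform on the intersection of the ball with hyperplane (3). Distinct values of $z$ give distinct hyperplanes, so these laws are mutually singular. This gives both properties.

The law $P_0(z)$ has density proportional to $1/(1-y^\top z)$. Suppose finitely many such functions, with distinct parameters $z_{(n)}$, satisfy a linear relation on an open set. By analyticity the relation holds on the whole ball. Choose $e$ such that the numbers $e^\top z_{(n)}$ are distinct, put $y=te$, and expand in $t$. The resulting Vandermonde system forces all coefficients to vanish. This again gives both properties.

**Part (c).** Let $W$ have unit diagonal, with $z^j$ as the remaining entries of column $j$. By (2) and symmetry, $(I-X)W$ is diagonal with positive diagonal entries. Since $I-X$ has unit diagonal, it is obtained by dividing each row of $W^{-1}$ by its diagonal entry. Thus $X\mapsto W$ has a smooth left inverse. Both spaces have dimension $d(d+1)$, so the map is a diffeomorphism onto an open set.

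If $\phi(z^j)=\psi((z^l)_{l\ne j})$ on this set, differentiating in $z^j$ shows that $\phi$ has zero derivative on the connected range of $z^j$. ∎

### B.2 Proof of Theorem 3.2

Let $V=(\mathbb R^2)^{\otimes k}$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. For $e\in\mathbb R^2$, let $A_i(e)$ act on $V$ by $e(Je)^\top$ in factor $i$ and by the identity in the other factors. Then $A_i(e)^2=0$, and operators with different indices commute. For fixed $i$, the kernels at $e=(1,0)$ and $e=(0,1)$ intersect only in zero.

Let $x_i=(e_i,\tau_i,y_i)\in\mathbb R^2\times\mathbb R^k\times V$ be independent standard Gaussian vectors. Define $z=(z_1,\dots,z_k)\in V^k$ by
$$y_i=z_i+A_i(e_i)\sum_{l=1}^k\tau_{il}z_l. \tag{5}$$
Write this system as $y=(I+T)z$. Each block of $T^{k+1}$ is a combination of products of $k+1$ of the operators $A_i(e_i)$. Every such product repeats an index and so vanishes. Hence $I+T$ has determinant $1$ and a polynomial inverse.

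Put $u_i=(e_i,\tau_i)$. The density of $(z,u_1,\dots,u_k)$ is proportional to
$$\prod_i\exp\big(-\tfrac12|u_i|^2-\tfrac12|y_i(z,u_i)|^2\big),$$
so the $u_i$ are independent given $z$. Locally uniformly in $z$, every derivative of the $i$-th factor is bounded by a polynomial in $|u_i|$ times $e^{-|u_i|^2/2}$. Therefore $z$ has a smooth positive density, and the successive conditional distribution functions of $u_i$ given $z$ are smooth. Composing them with the normal quantile function gives independent Gaussian noises $\varepsilon_i$. The map $(z,\varepsilon_1,\dots,\varepsilon_k)\mapsto\mathbf X$ is a diffeomorphism, so the model is regular.

The support of $P_i(z)$ is the graph of the polynomial (5) in $u_i$. If the graphs for $z$ and $z'$ share an open piece, the polynomials coincide. Then $A_i(e)(z_l-z'_l)=0$ for all $e$ and $l$, so $z=z'$. The model is therefore informative. ∎

### B.3 Proof of Theorem 3.3

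We state the lemmas for two regular layered models with the same observed law, so that Appendix B.4 can reuse them. Hats mark the second model. The second model is not assumed informative unless stated.

**The data manifold.** By information conservation, $\varepsilon\mapsto\mathbf X$ is an embedding with closed image $M$. This image is the support of the observed law, so it is the same for both models. The law has a smooth positive density $\mu$ on $M$, and all variables of both models are smooth functions on $M$. For observed $x_i$, each map $g_i(p,\cdot)$ is also a closed embedding.

We refer to observed variables by their indices, and write $\pi_i$ for the vector of parents of $x_i$. For a set $S$ of indices, define the tangent subspaces
$$K_S=\{\xi: Dx_j\,\xi=0\text{ for all }j\notin S\},\qquad N_i=\operatorname{span}(\partial/\partial\varepsilon_i).$$
We have $N_i\subset K_i$. The space $K_S$ depends only on $M$, whereas $N_i$ depends on the model. If $i$ is a pure child of $z$, put
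$$W_i=\{w\in\mathbb R^{d_z}:(\partial_zg_i)w\in\operatorname{im}\partial_{\varepsilon}g_i\}.$$

Call a point of $M$ *good* if the following are locally constant there, in both models:

- the rank of every map formed from a set of observed and latent variables;
- the dimension of every intersection of spaces $W_i$ with a common parent.

These are finitely many rank conditions on smooth matrices, so good points form a dense open set. All neighborhoods below consist of good points.

**Laws along foliations.** Let $F$ be the kernel of the differential of a constant-rank map. Choose local coordinates $(s,r)$ whose leaves are the sets on which $r$ is constant. The *law along $F$* at a point is the germ of $\mu(s,r)\,ds$ on its leaf, up to a positive factor. It does not depend on the chart.

If $F\subset F'$, the law along $F$ can be computed in the same way from the law along $F'$. If $F\subset K_S$, we view the law along $F$ as a germ of a measure in the variables $x_S$.

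We use three facts.

**(F1)** If $\xi\in K_S$ and $Dx_i\,\xi\in\operatorname{im}\partial_\varepsilon g_i$ for all $i\in S$, then $\xi\in\bigoplus_{i\in S}N_i$. Indeed, subtracting suitable vectors of the $N_i$ makes every $Dx_j\,\xi$ vanish. In particular, $N_i=K_i\cap\ker D\pi_i$.

**(F2)** For a pure child $i$ of $z$, we have $Dx_i\,\xi\in\operatorname{im}\partial_\varepsilon g_i$ if and only if $Dz\,\xi\in W_i$. This is the chain rule.

**(F3)** By independence of the noises, the law along $N_i$ is the germ of $P_i(\pi_i)$ at $x_i$. In an informative model, two points with the same $x_i$ and the same law along $N_i$ therefore have the same $\pi_i$.

Call a pair $\{a,b\}$ *split* on an open set if every leaf of $K_{ab}$ there is locally a product $A\times B$ in the variables $(x_a,x_b)$, and the law along $K_{ab}$ is a product measure. Then $K_a=TA$ and $K_b=TB$. Being split depends only on the observed distribution.

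**Lemma B.1.** *Let $z\in L_1$ have at least $d_z+2$ pure children. Near any good point, it has pure children $a\ne b$ with $K_{ab}=N_a\oplus N_b$. This pair is split, with $K_a=N_a$ and $K_b=N_b$.*

*Proof.* The intersection of the $W_i$ over all pure children is attained by at most $d_z$ of them, since we may add one at a time while the dimension drops. At a good point, this equality persists nearby. Choose $a,b$ among the remaining pure children.

Let $\xi\in K_{ab}$. By (F2), $Dz\,\xi$ lies in the selected spaces, and hence in $W_a\cap W_b$. By (F2) and (F1), $\xi\in N_a\oplus N_b$. So the leaves of $K_{ab}$ are obtained by varying the independent noises $\varepsilon_a$ and $\varepsilon_b$, which gives the remaining claims. ∎

The next lemma finds a child whose support stays fixed while $z$ moves.

**Lemma B.2.** *Let the model be informative, and let $z\in L_1$ have at least $d_z+2$ pure children. Suppose $Dz(K_{ab})\ne0$ at a good point. Then there are coordinates $(s,r,t)$ on a box around that point such that:*

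1. *$K_{ab}=\operatorname{span}(\partial_s)$, and $z,x_a,x_b$ do not depend on $t$;*
2. *$\mu=\lambda(s,r)\,p(t\mid z(s,r))$ for smooth positive functions $\lambda$ and $p$;*
3. *if $p(\cdot\mid z(s,r))$ and $p(\cdot\mid z(s',r))$ are proportional, then $z(s,r)=z(s',r)$.*

*Proof.* Let $C$ be the set of pure children of $z$ outside $\{a,b\}$, so that $|C|\ge d_z$. The intersection $\bigcap_{i\in C}W_i$ contains $Dz(K_{ab})$, so its codimension is less than $|C|$. Hence some $c\in C$ is redundant:
$$\bigcap_{i\in C\setminus\{c\}}W_i\subset W_c. \tag{6}$$
An empty intersection means $\mathbb R^{d_z}$. The inclusion persists nearby.

The map $(x_j)_{j\notin\{a,b,c\}}$ has constant rank and does not involve $\varepsilon_c$. Choose coordinates $(s,r)$ on the other noises so that its level sets are given by fixing $r$. Choose a linear map $\ell$ for which $\ell\,\partial_\varepsilon g_c$ is invertible, and set $t=\ell x_c$. Then $(s,r,t)$ are local coordinates on $M$, and among the nodes of the model only $x_c$ depends on $t$.

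Let $\xi\in\operatorname{span}(\partial_s)$. It fixes every $x_j$ with $j\notin\{a,b,c\}$. By (F2) and (6), $Dx_c\,\xi\in\operatorname{im}\partial_\varepsilon g_c$. The map $\ell$ is injective on this image, and $\ell Dx_c\,\xi=Dt\,\xi=0$. Hence $Dx_c\,\xi=0$, so $\xi\in K_{ab}$. Conversely, $K_{ab}$ fixes both $r$ and $t$. This proves 1, and shows that $x_c=x_c(r,t)$.

Solve $t=\ell g_c(z,\varepsilon_c)$ locally as $\varepsilon_c=e(z,t)$. If $q$ is the density of $\varepsilon_c$, then 2 holds with $p(t\mid z)=q(e(z,t))\,|\det\partial_te|$.

Finally, fix $r$. The image of $t\mapsto x_c(r,t)$ is a relatively open subset of the support of $P_c(z(s,r))$ for every $s$. On it, that law has density $p(t\mid z(s,r))$. Informative edges now give 3. ∎

**Lemma B.3.** *Let the model be informative, and let every parent $z$ of $x_a$ have at least $d_z+2$ pure children. If $\{a,b\}$ is split on an open set, then $D\pi_a(K_b)=0$ there.*

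*Proof.* Take a small piece $A\times B$ of a leaf, with box coordinates $(\alpha,\beta)$. We first show that each parent $z$ of $x_a$ satisfies
$$z(\alpha,\beta)=z(\alpha',\beta)\ \Longrightarrow\ z(\alpha,\beta')=z(\alpha',\beta'). \tag{7}$$
If $Dz(K_{ab})=0$ at the base point, this holds nearby by constant rank, and (7) is trivial.

Otherwise apply Lemma B.2 and fix $r$. For each $t$, the corresponding leaf has density $\lambda(\alpha,\beta)\,p(t\mid z(\alpha,\beta))$, after absorbing a Jacobian into $\lambda$. Since the pair is split, the mixed derivatives of its logarithm in $\alpha$ and $\beta$ vanish. Thus, as functions of $t$,
$$p(t\mid z(\alpha,\beta))\,p(t\mid z(\alpha',\beta'))\ \propto\ p(t\mid z(\alpha',\beta))\,p(t\mid z(\alpha,\beta')).$$
Under the premise of (7), the first factors cancel. Part 3 of Lemma B.2 gives the conclusion.

By (7), the partition of $A$ into level sets of $\pi_a(\cdot,\beta)$ does not depend on $\beta$. By (F1), these level sets are tangent to $N_a$, and their components are its leaves. The law on $A\times B$ is a product, so the law along $N_a$ at $(\alpha,\beta)$ does not depend on $\beta$. By (F3), neither does $\pi_a$. ∎

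**Lemma B.4.** *If the first model is informative and $N_i=\hat N_i$ on an open set, then $\ker D\hat\pi_i\subset\ker D\pi_i$ there.*

*Proof.* By constant rank, any vector of $\ker D\hat\pi_i$ is tangent to a short curve on which $\hat\pi_i$ is constant. Modify the curve by freezing $\hat\varepsilon_i$ at its initial value. This moves each point along $\hat N_i=N_i$, so it does not change the values of $\pi_i$. On the modified curve, both $x_i$ and the law along $\hat N_i$ are constant. By (F3), $\pi_i$ is constant. ∎

*Proof of Theorem 3.3.* Near a good point, Lemma B.1 for the second model gives a split pair with $K_b=\hat N_b$. Lemma B.3 for the first model gives $Dz(K_b)=0$, so $K_b=N_b$ by (F1). Lemma B.4 then gives $\ker D\hat z\subset\ker Dz$. Both maps are submersions, so the inclusion extends to all of $M$ by continuity.

In a regular star, the latent variable is a diffeomorphic image of its own noise. Its level sets are therefore connected. Hence $z=h(\hat z)$, and $h$ is a surjective submersion because $z$ and $\hat z$ are. If $\hat d=d$, the kernels are equal, and the same argument gives a smooth inverse of $h$. ∎

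### B.4 Proof of Theorem 3.4

Both models are now informative and satisfy the condition on pure children.

**Lemma B.5.** *At every good point and for every $\hat z\in\hat L_1$, there is an observed variable $x_a$ with $\ker D\hat z=\ker D\pi_a$.*

*Proof.* Lemma B.1 gives a split pair $a,b$ of pure children of $\hat z$, with $K_a=\hat N_a$ and $K_b=\hat N_b$ on a neighborhood. We claim that $K_a=N_a$ there.

Suppose not. By (F1), some parent $z$ of $x_a$ in the first model has $Dz(K_a)\ne0$ at some point. Lemma B.3 gives $Dz(K_b)=0$. Apply Lemma B.2 at that point and fix $r$. The leaf indexed by $t$ then has density
$$\lambda(\alpha,\beta)\,p(t\mid z(\alpha)).$$
The variable $\hat z$ is constant on each leaf. The law along $K_b=\hat N_b$ is proportional to $\lambda(\alpha,\cdot)$, which does not involve $t$. By (F3) for the second model, $\hat z$ does not depend on $t$.

Therefore the law along $K_a=\hat N_a$ does not depend on $t$ either. For any $t,t'$, the ratio $p(t\mid z(\alpha))/p(t'\mid z(\alpha))$ is thus constant in $\alpha$. Part 3 of Lemma B.2 makes $z(\alpha)$ constant, a contradiction.

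So $N_a=\hat N_a$, and we apply Lemma B.4 in both directions. ∎

**Matching the bottom layer.** Fix a good point. For a set $Z$ of variables, let $[Z]$ be the span of the differentials of their coordinates. Varying $\varepsilon_z$ moves $z\in L_1$ to first order, by Conditions 2 and 3, and moves no other member of $L_1$. Hence, for $Z\subset L_1$,
$$[z]\subset[Z]\ \Longrightarrow\ z\in Z. \tag{8}$$
The same holds in $\hat L_1$.

Let $\hat z\in\hat L_1$. By Lemma B.5, $[\hat z]=[Z]$ for a nonempty $Z\subset L_1$. Pick $z\in Z$. Exchanging the models gives $[z]=[\hat Z]$ for a nonempty $\hat Z\subset\hat L_1$. Since $[\hat Z]\subset[\hat z]$, (8) forces $\hat Z=\{\hat z\}$. Thus $[z]=[\hat z]$. By symmetry and (8), this relation defines a bijection $\sigma:L_1\to\hat L_1$.

**Matching the edges.** It follows that $[L_1]=[\hat L_1]$ at every good point. By (F1), for every $i$,
$$N_i=K_i\cap\ker DL_1=K_i\cap\ker D\hat L_1=\hat N_i.$$
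By continuity, $N_i=\hat N_i$ on all of $M$. At the fixed good point, Lemma B.4 gives $[\pi_i]=[\hat\pi_i]$. By (8), $\sigma$ maps the parents of $x_i$ in the first model onto its parents in the second.

**Matching the values.** Let $i$ be a pure child of $z\in L_1$. It is then a pure child of $\hat z=\sigma(z)$. The connected leaves of $N_i$ and $\hat N_i$ coincide. On the leaf through any $x\in M$, the probability measures $P_i(z(x))$ and $\hat P_i(\hat z(x))$ are locally proportional by (F3), and hence equal.

Both models are informative, so $z$ and $\hat z$ have the same level sets. Surjective submersions with the same level sets differ by a diffeomorphism, so $\hat z=h_z(z)$.

**Induction.** Replace each $\hat z\in\hat L_1$ by $h_z^{-1}(\hat z)$, delete $L_0$, and regard $L_1$ as observed. The two reduced models have the same observed law.

They also conserve information. Given $L_1$, generate $\mathbf X$ with all bottom noises set to zero, and apply $f$ to recover the remaining noises. The other hypotheses are inherited. Induction on the number of layers completes the proof. In the base case $L_1$ is empty, and the bijection above shows that $\hat L_1$ is empty too. ∎

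## C The Span and Layering Conditions

### C.1 The Span Condition

Write a model of Theorem 3.1 as a basis model of Kong et al., with $v_1=x_i$, $v_2=x_{-i}$ and input $c=(z,\varepsilon_i,\varepsilon_{-i})$. Invertibility holds by part (a). Edge connectivity holds because an informative child depends on every coordinate of $z$.

Their span condition has two clauses. The first requires the gradients of each output coordinate $\phi_q$ to span the coordinate subspace indexed by their support $G_q$. The second relates these gradients to the Jacobian support of the fitted model.

The first clause can always be arranged. For each $q$ and $l\in G_q$, choose a point $c^{q,l}$ where $\partial_l\phi_q\ne0$. By openness, we may take these points to differ pairwise in every coordinate. For each input coordinate $n$, choose an increasing smooth diffeomorphism $\psi_n$ of $\mathbb R$ that fixes every $c^{q,l}_n$. Prescribe its derivative there to be $1$ if $l=n$ and $\delta$ otherwise.

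As $\delta\to0$, the gradients of $\phi_q\circ\psi$ at the points $c^{q,l}$, restricted to $G_q$, tend to the rows of a nonsingular diagonal matrix. So the first clause holds for small $\delta>0$. This coordinatewise change preserves independence, Jacobian supports, and Assumption 2.2. The clause involving the fitted model is therefore the only basis-model hypothesis that can exclude the example.

### C.2 Layering

Some restriction on the graph is needed for the full conclusion of Theorem 3.4, because of ordinary Markov equivalence. Let $z_1,z_2$ be jointly Gaussian scalars with correlation $1/2$. Give each one exact observed copy and any number of observed copies with independent Gaussian noise. The orientations $z_1\to z_2$ and $z_2\to z_1$ both give informative models of this distribution. Neither graph is layered, and no number of pure children distinguishes them.
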